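\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\biboptions{numbers,sort&compress}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\ared}{\mathrm{ared}}

\begin{document}

\begin{frontmatter}

\title{Convergence and sharp complexity of the alternating direction conic trust region method without bounds on the model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, the alternating direction conic trust region method of Zhu, Ni and Dang is analysed without assuming that its horizon vectors $a_k$ or its damped BFGS matrices $B_k$ are bounded. For a convex objective, the only change to the method is a tolerance in its orthogonality test. We prove that $f(x_k)-f_*=O(1/\log k)$ with no hypothesis on $a_k$ or $B_k$, and that this rate is the exact worst case, already in two variables with $B_0=I$. If the Hessian at the minimizer is positive definite and H\"older continuous, the convergence is linear. For a nonconvex objective, with one more safeguard, the method converges under the Powell--Toint growth condition on $B_k$, again with no hypothesis on $a_k$.
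\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{f}
\min_{x\in R^n}\ f(x),
\end{equation}
where $f$ has a locally Lipschitz gradient. At an iterate $x_k$, with $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, a classical trust region method \cite{CGT} approximately solves
\begin{equation}\label{quad}
\min\ q(s)=g_k^Ts+\tfrac12s^TB_ks\qquad\mbox{s.t.}\quad\|s\|\le\Delta_k .
\end{equation}
For $B_k\succ0$, let $s^N=-B_k^{-1}g_k$ and let $s^c$ minimize $q$ along $-g_k$. The \emph{dogleg step} is $s^N$ if $\|s^N\|\le\Delta_k$. Otherwise it is the point of norm $\Delta_k$ on the polygonal path through $0,s^c,s^N$. Along this path the norm increases and $q$ decreases \cite[Lemma 4.2]{NW}. The convex function $g_k^Ts+s^TB_ks$ vanishes at the three vertices, so the dogleg step satisfies
\begin{equation}\label{dog}
\tfrac12s^TB_ks\le-q(s).
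\end{equation}

Davidon \cite{Davidon} introduced conic models, which can also interpolate the previous function value; see also Sorensen \cite{Sorensen}. Di and Sun \cite{DS} used them in a trust region method, and Ni \cite{Ni} studied the subproblem
\begin{equation}\label{conic}
\min\ \phi_k(s)=\frac{g_k^Ts}{1-a_k^Ts}+\frac{s^TB_ks}{2(1-a_k^Ts)^2}\qquad\mbox{s.t.}\quad\|s\|\le\Delta_k,\quad|1-a_k^Ts|\ge\varepsilon_0,
\end{equation}
where $a_k$ is the horizon vector and $0<\varepsilon_0<1$.

The method ADCTR of Zhu, Ni and Dang \cite{ZND} treats \eqref{conic} by one search along $a_k$ and one orthogonal to it. It obtains $a_k$ by interpolation and $B_k$ by Powell's damped BFGS formula \cite{P78}. Their main result \cite[Theorem 3.2]{ZND} asserts global convergence when $\{a_k\}$ and $\{B_k\}$ are bounded. These sequences are produced by the method, so the hypothesis cannot be checked in advance. The proof addresses $\liminf\|g_k\|=0$, and the rate is left open. The proof also treats as fixed a constant that depends on the cosine of the angle between $a_k$ and $g_k$. This dependence is real, as we show in Section 2, and we control it by a tolerance.

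For quadratic models, unbounded matrices are well understood. The work of Powell \cite{P84} and Toint \cite{Toint} gives $\liminf\|g_k\|=0$ under the condition
\begin{equation}\label{PT}
\sum_{k=0}^\infty\frac1{M_k}=\infty,\qquad M_k=\max\{1,\|B_0\|,\dots,\|B_k\|\}.
\end{equation}
This covers BFGS on convex functions, where $M_k=O(k)$; see \cite[Section 8.4]{CGT}. Leconte and Orban \cite{LO} and Diouane, Habiboullah and Orban \cite{DHO} proved complexity bounds for growing $B_k$. Those of \cite{DHO} are exponential for linear growth, and convex objectives are also considered there. Among line search methods, Ariyawansa and Begashaw \cite{AB} proved the convergence of collinear scaling algorithms on uniformly convex functions. Ding, Jin, Yang and Zhou \cite{DJYZ} recently proved the rate $O(1/k)$ for BFGS on convex functions. None of these results applies to \eqref{conic}, where a large $a_k$ can force the radius far below the level that $B_k$ alone would allow. We know of no earlier result that removes both bounds for a conic trust region method.

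We show that the two updates repair such losses. After a short step, the interpolation formula gives a horizon vector that lets the radius grow again. While the radius grows, the BFGS formula removes excess curvature along the gradient, so that the next long step makes up for the short ones. This leads to the following results.
\begin{itemize}
\item For general $f$, condition \eqref{PT} alone gives $\liminf\|g_k\|=0$. Bounded $B_k$ give $\lim\|g_k\|=0$ (Theorem \ref{T1}).
\item For convex $f$, no hypothesis on $a_k$ or $B_k$ is needed. Both $f_k-f_*$ and $\min_{j\le k}\|g_j\|$ are $O(1/\log k)$ (Theorem \ref{T2}), and the rate is linear at a nondegenerate minimizer (Theorem \ref{T3}).
\item Both logarithmic rates are sharp for the actual update formulas (Theorem \ref{T4}).
\end{itemize}

Section 2 gives the properties of a single step. Section 3 states the algorithm and proves the convergence results. Section 4 constructs the worst-case problem, and Section 5 concludes.

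\section{Properties of the alternating direction search}

The index $k$ is dropped in this section. Fix $\kappa\in(0,1)$ and suppose that $g\ne0$, $B\succ0$ and $|a^Tg|\ge\kappa\|a\|\|g\|$. Let $e=-g/\|g\|$ if $a=0$. Otherwise let $e=\pm a/\|a\|$, with the sign for which $g^Te<0$. We write
\[
a=\alpha e,\qquad h=-g^Te\ge\kappa\|g\|,\qquad b=e^TBe.
\]
The search of \cite{ZND} is as follows. Closed formulas for its Step 2 are given there.

\medskip
\textbf{Algorithm 2.1}

Step 1. If $a=0$, return the dogleg step for \eqref{quad}.

Step 2. Find a global minimizer $\tau_*$ of $\phi(\tau e)$ subject to $|\tau|\le\Delta$ and $|1-\alpha\tau|\ge\varepsilon_0$.

Step 3. If $|\tau_*|=\Delta$, return $s=\tau_*e$. Otherwise return $s=\tau_*e+v$, where $v$ is the dogleg step, with radius $(\Delta^2-\tau_*^2)^{1/2}$, for the quadratic function $v\mapsto\phi(\tau_*e+v)$ on $e^\perp$.
\medskip

Put $\pred=-\phi(s)$, $\gamma=1-a^Ts$ and $p=-g^Ts$. If $a=0$, put $\tau_*=\min\{\Delta,h/b\}$, which solves the problem in Step 2. Then in all cases $\pred\ge-\phi(\tau_*e)>0$ and $\gamma=1-\alpha\tau_*$, and $\tau_*=\Delta$ implies $s=\Delta e$.

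Some condition on the angle is needed for a uniform decrease. For $g=(\delta,1)^T$ with $\delta>0$, $a=(1/2,0)^T$, $B=\mathrm{diag}(\delta/2,1)$, $\Delta=1$ and $\varepsilon_0\le1/2$, the search returns $s=(-1,0)^T$, and $\pred<\delta$.

In the next lemma, the size of $a$ matters only if the step reaches or crosses the excluded strip $|1-a^Ts|<\varepsilon_0$.

\begin{lemma}\label{L21}
At least one of the following holds:

(i) $\pred\ge h^2/(6b)$;

(ii) $s=\Delta e$ and $\pred\ge h\Delta/6$;

(iii) $\gamma\le\varepsilon_0$ and $\pred\ge(1-\varepsilon_0)h/(4\|a\|)$.
\end{lemma}

\begin{proof}
We have $\phi(\tau e)=\rho(t(\tau))$, where $t(\tau)=\tau/(1-\alpha\tau)$ and $\rho(t)=-ht+bt^2/2$. The function $\rho$ is strictly decreasing for $t\le t_*=h/b$, and $-\rho(t)\ge ht/2$ on $[0,t_*]$. On the feasible interval
\[
\mathcal I=\{\tau:\ |\tau|\le\Delta,\ 1-\alpha\tau\ge\varepsilon_0\},
\]
the function $t(\tau)$ is continuous and increasing. Let $\tau_1=\max\mathcal I>0$ and $t_1=t(\tau_1)$.

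If $t_1\ge t_*/3$, the value $t_*/3$ is attained on $\mathcal I$, and (i) holds. So let $t_1<t_*/3$. Then $\pred\ge ht_1/2$.

(1) If $\gamma\le\varepsilon_0$, then $|\alpha|\Delta\ge1-\varepsilon_0$. Hence $(1-\varepsilon_0)/|\alpha|\in\mathcal I$ and $t_1\ge(1-\varepsilon_0)/(2|\alpha|)$. This gives (iii).

(2) If $\gamma>\varepsilon_0$, then $\tau_*\in\mathcal I$, and $\tau_*=\tau_1$ by monotonicity. Since $\gamma>\varepsilon_0$, we must have $\tau_1=\Delta$. Thus $s=\Delta e$ and $t_1=\Delta/\gamma$. Suppose that $\gamma>3$. Then $1+\alpha\Delta=2-\gamma<-1$, so $-\Delta$ is feasible, and
\[
t_1<t(-\Delta)=\frac{\Delta}{\gamma-2}<3t_1<t_*.
\]
This contradicts the optimality of $\tau_*$. Hence $\gamma\le3$, which gives (ii).
\end{proof}

\begin{lemma}\label{L22}
We have $p/\gamma\ge\pred$, and hence $|p|\ge\varepsilon_0\pred$. If $\gamma\le\varepsilon_0$, then $p\le3\varepsilon_0\pred$.
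\end{lemma}

\begin{proof}
With $w=s/\gamma$ we have $p/\gamma=\pred+\frac12w^TBw$. This proves the first claim, and also the second when $\gamma<0$.

The remaining case is $\gamma=\varepsilon_0$. Write $w=te+v/\gamma$ with $t=t(\tau_*)$. Since $\rho(t)<0$, both $t$ and $\tau_*$ are positive. The interval $[0,\tau_*]$ is feasible, so optimality gives $t\le t_*$. Therefore $\frac12bt^2\le-\phi(\tau_*e)$. By \eqref{dog}, $v^TBv/(2\gamma^2)\le\phi(\tau_*e)-\phi(s)$. Consequently
\[
\tfrac12w^TBw\le bt^2+v^TBv/\gamma^2\le2\,\pred,
\]
and $p\le3\varepsilon_0\pred$.
\end{proof}

\section{The algorithm and its global convergence}

For an accepted step $s_k$, let $y_k=g_{k+1}-g_k$ and
\[
p_k=-g_k^Ts_k,\qquad E_k=f_{k+1}-f_k+p_k,\qquad Y_k=y_k^Ts_k,
\]
\[
d_k=(f_k-f_{k+1})^2-(g_k^Ts_k)(g_{k+1}^Ts_k)=E_k^2+p_k(Y_k-2E_k).
\]
Lemma \ref{L22} shows that $p_k\neq0$. In this notation the updates of \cite{ZND} are
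\begin{equation}\label{aup}
a_{k+1}=\frac{\sqrt{d_k}-E_k}{p_k^2}\,g_k\quad\mbox{if }d_k>0,\qquad a_{k+1}=0\quad\mbox{otherwise},
\end{equation}
\begin{equation}\label{Bup}
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{z_k^Ts_k},\qquad z_k=\theta_ky_k+(1-\theta_k)B_ks_k.
\end{equation}
Here $\theta_k=1$ if $Y_k\ge0.2s_k^TB_ks_k$, and $\theta_k=0.8s_k^TB_ks_k/(s_k^TB_ks_k-Y_k)$ otherwise. Thus $B_{k+1}\succ0$, $B_{k+1}s_k=z_k$, and
\begin{equation}\label{curv}
s_k^TB_{k+1}s_k=\max\{Y_k,\ 0.2s_k^TB_ks_k\}.
\end{equation}

\medskip
\textbf{Algorithm 3.1}

Step 0. Choose $\kappa,\varepsilon_0\in(0,1)$, $0<\eta_1<\eta_2<1$, $0<\delta_1<1<\delta_2$, $0<\Delta_0\le\bar\Delta$ and $\bar a\in[0,\infty]$. Choose $x_0$, $a_0$ and $B_0\succ0$. Set $k=0$.

Step 1. If $g_k=0$, stop. If $|a_k^Tg_k|<\kappa\|a_k\|\|g_k\|$, reset $a_k=0$.

Step 2. Compute $s_k$ by Algorithm 2.1. Let $\ared_k=f_k-f(x_k+s_k)$ and $r_k=\ared_k/\pred_k$.

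Step 3. If $r_k\le\eta_1$, or if both $1-a_k^Ts_k\le\varepsilon_0$ and $\|a_k\|>\bar a$, replace $\Delta_k$ by $\delta_1\Delta_k$ and return to Step 2.

Step 4. Set $x_{k+1}=x_k+s_k$. If $r_k\ge\eta_2$ and $\|s_k\|=\Delta_k$, set $\Delta_{k+1}=\min\{\delta_2\Delta_k,\bar\Delta\}$; otherwise set $\Delta_{k+1}=\Delta_k$. Apply \eqref{aup} and \eqref{Bup}, increase $k$ by one, and return to Step 1.
\medskip

There are two differences from ADCTR. First, ADCTR resets $a_k$ only when $a_k^Tg_k=0$. Second, it has $\bar a=\infty$; we need $\bar a<\infty$ only for nonconvex $f$. Neither change truncates $a_k$ or $B_k$. The proof in \cite{ZND} covers runs in which the $a_k$ are bounded and the nonzero cosines stay away from zero. Every such run is a run of Algorithm 3.1 for some $\kappa>0$ and $\bar a<\infty$.

\medskip
\textbf{Assumption 3.1.} The gradient of $f$ is locally Lipschitz on $R^n$, and the level set $\mathcal L=\{x:f(x)\le f_0\}$ is bounded.
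\medskip

Let $f_*=\min f$ and $F_k=f_k-f_*$. Let $R$ bound the diameter of $\mathcal L$, and let $G$ bound $\|\nabla f\|$ on $\mathcal L$. Let $L\ge2G/\bar\Delta$ be a Lipschitz constant of $\nabla f$ on the closed $\bar\Delta$-neighbourhood of $\mathcal L$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L,G,R$, the scalar parameters in Step 0, and upper bounds for $F_0$, $\|a_0\|$ and $\|B_0\|$.

We consider runs that do not stop. From now on $\Delta_k$ is the radius at which $s_k$ is accepted, and $\Delta_{-1}$ is the radius chosen in Step 0. Since $|E_k|\le L\|s_k\|^2/2$ and $|Y_k|\le L\|s_k\|^2$, formula \eqref{aup} gives
\begin{equation}\label{abound}
\|a_{k+1}\|\le\frac{\|g_k\|}{|p_k|}\left(\mu_k+\sqrt{2\mu_k}\right),\qquad\mu_k=\frac{L\|s_k\|^2}{|p_k|}.
\end{equation}

The first lemma shows in particular that the inner cycle is finite.

\begin{lemma}\label{L31}
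Suppose that Assumption 3.1 holds, and let $\xi=\frac12\min\{1-\eta_2,1-\varepsilon_0\}$. There is a constant $c_1>0$ with the following property. If $\|g_k\|\ge\varepsilon>0$ and $M\ge\max\{1,\|B_k\|\}$, then a trial step whose radius satisfies $\|a_k\|\Delta\le\xi$ and $\Delta\le c_1\varepsilon/\sqrt M$ is accepted with $r_k\ge\eta_2$. Hence
\begin{equation}\label{rad}
\Delta_k\ge\min\left\{\Delta_{k-1},\ \frac{\delta_1\xi}{\|a_k\|},\ \frac{\delta_1c_1\varepsilon}{\sqrt M}\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Here $\gamma\ge1-\xi>\varepsilon_0$. By Lemma \ref{L21}, for small enough $c_1$,
\[
\pred\ge\frac16\min\left\{\frac{\kappa^2\varepsilon^2}{M},\kappa\varepsilon\Delta\right\}\ge\frac16\min\left\{\frac{\kappa^2}{c_1^2},\frac{\kappa}{c_1}\right\}\Delta^2\ge\frac{L\Delta^2}{2\xi}.
\]
By Lemma \ref{L22}, $\ared\ge p-L\Delta^2/2\ge(1-2\xi)\pred\ge\eta_2\pred$.
\end{proof}

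Now fix $j$, $\varepsilon>0$ and $M\ge1$ such that
\begin{equation}\label{H}
\|g_k\|\ge\varepsilon,\qquad\|B_k\|\le M\qquad(0\le k\le j),
\end{equation}
and put $\Lambda=\log(2+M/\varepsilon)$. Note that $\varepsilon\le G$. Choose a constant $\zeta>0$ so small that
\begin{equation}\label{zeta}
\delta_2\zeta\le\min\{c_1,\bar\Delta/G\},\qquad\delta_2\left(L\zeta/\kappa+\sqrt{2L\zeta/\kappa}\right)\le\kappa\xi.
\end{equation}
We call an iteration $k\le j$ \emph{short} if $s_k=\Delta_ke_k$ and $\Delta_k\le\zeta\varepsilon/\sqrt M$, and \emph{long} otherwise.

\begin{lemma}\label{L32}
Suppose that Assumption 3.1 and \eqref{H} hold, and that $\bar a<\infty$.

(1) If $k$ is long, then $\pred_k\ge c\varepsilon\|g_k\|\min\{1/b_k,1/\sqrt M\}\ge c\varepsilon\|g_k\|/M$.

(2) If $k<j$ is short, then the first trial step of iteration $k+1$ is accepted with $r_{k+1}\ge\eta_2$. In particular, $\Delta_{k+1}\ge\Delta_k$.

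(3) At most $C\Lambda$ consecutive iterations are short.

(4) If $k\le j$ and the $m$ iterations before $k$ are short, then $b_k\le C(1+4^{-m}M)$.
\end{lemma}

\begin{proof}
(1) We use Lemma \ref{L21}. Case (i) is immediate. In case (ii) we have $\Delta_k>\zeta\varepsilon/\sqrt M$, because $k$ is long. In case (iii), Step 3 ensures that $\|a_k\|\le\bar a$, and we use $\varepsilon/\sqrt M\le G$.

(2) We have $p_k=h_k\Delta_k\ge\kappa\|g_k\|\Delta_k$, so $\mu_k\le L\zeta/\kappa$. By \eqref{abound} and \eqref{zeta}, $\delta_2\Delta_k\|a_{k+1}\|\le\xi$ and $\delta_2\Delta_k\le c_1\varepsilon/\sqrt M$. The next trial radius lies in $[\Delta_k,\delta_2\Delta_k]$, so Lemma \ref{L31} applies.

(3) Let $l,\dots,l+m-1$ be a maximal string of short iterations. If $l>0$, then $l-1$ is long, and $|p_{l-1}|\ge c\varepsilon^2/M$ by (1) and Lemma \ref{L22}. Moreover, $\Delta_{l-1}\ge|p_{l-1}|/G$. Since $|p_{l-1}|\le G\bar\Delta$, inequality \eqref{abound} gives $\|a_l\|\le C/p_{l-1}^2$. Hence \eqref{rad} yields
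\[
\Delta_l\ge c\varepsilon^4/M^2.
\]
For $l=0$ this follows from \eqref{rad} directly. By (2), Step 4 and \eqref{zeta}, we have $\Delta_{l+1}\ge\Delta_l$ if $m\geq2$, and $\Delta_{k+1}=\delta_2\Delta_k$ for $l+1\le k\le l+m-2$. Thus $c\,\delta_2^{m-2}\varepsilon^4/M^2\le\bar\Delta$, and $m\le C\Lambda$.

(4) Suppose that $l-1$ and $l$ are short, with $l<j$. The vector $e_l$ is parallel to $g_{l-1}$ or $g_l$, and $e_{l+1}$ is parallel to $g_l$ or $g_{l+1}$. These gradients have norm at least $\varepsilon$ and differ by at most $2L\zeta\varepsilon/\sqrt M$. So $\|e_{l+1}\pm e_l\|\le4L\zeta/\sqrt M$ for one choice of sign. By \eqref{curv}, $e_l^TB_{l+1}e_l\le\max\{L,b_l/5\}$. The triangle inequality in the norm defined by $B_{l+1}$ gives
\[
\sqrt{b_{l+1}}\le\tfrac12\sqrt{b_l}+\sqrt L+4L\zeta.
\]
Applying this $m-1$ times, we get $\sqrt{b_k}\le2^{1-m}\sqrt M+C$. For $m\le1$ this bound is trivial.
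\end{proof}

\begin{lemma}\label{L33}
Under the conditions of Lemma \ref{L32}, for $0\le i<j$,
\begin{equation}\label{window}
f_i-f_j\ge c\varepsilon^2\left(\frac{j-i}{M+\Lambda\sqrt M}-\frac{C}{\sqrt M}\right).
\end{equation}
\end{lemma}

\begin{proof}
Divide $i,\dots,j-1$ into blocks, each made of some number $m\ge0$ of short iterations followed by one long iteration. By Lemma \ref{L32}(3), $m+1\le C\Lambda$ in every block, and at most $C\Lambda$ iterations are left over. By parts (1) and (4), the last iteration of a block decreases $f$ by at least
\[
\frac{c\varepsilon^2}{4^{-m}M+\sqrt M}\ge\frac{c\varepsilon^2(m+1)}{M+C\Lambda\sqrt M}.
\]
The sum of $m+1$ over the blocks is at least $j-i-C\Lambda$, which gives \eqref{window}.
\end{proof}

We first treat general objective functions.

\begin{theorem}\label{T1}
Suppose that Assumption 3.1 holds and that $\bar a<\infty$.

(1) If \eqref{PT} holds, then $\liminf_{k\to\infty}\|g_k\|=0$.

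(2) If $M=\sup_kM_k<\infty$, then $\lim_{k\to\infty}\|g_k\|=0$. Moreover, for $0<\varepsilon\le G$, an iterate with $\|g_k\|<\varepsilon$ is found within $C\varepsilon^{-2}\big(M+\sqrt M\log(2+M/\varepsilon)\big)$ iterations.
\end{theorem}

\begin{proof}
(1) Otherwise $\|g_k\|\ge\varepsilon>0$ for all $k$. Apply \eqref{window} to the indices $2^i$ and $2^{i+1}$, with $M=\max\{M_{2^{i+1}},2^i\}$. For fixed $\varepsilon$ we have $\Lambda=O(\sqrt M)$. So, with constants that depend on $\varepsilon$,
\[
f_{2^i}-f_{2^{i+1}}\ge c\min\{2^i/M_{2^{i+1}},1\}-C2^{-i/2}.
\]
By \eqref{PT} and Cauchy's condensation test, the right-hand sides have infinite sum. This contradicts $f_k\ge f_*$.

(2) The iteration bound follows from \eqref{window} with $i=0$. For the limit we use a classical argument \cite[Section 6.4]{CGT}. Fix $\varepsilon>0$. Since $\sum\pred_k\le F_0/\eta_1$, we have $\pred_k\to0$. Hence, for large $k$ with $\|g_k\|\ge\varepsilon$, only case (ii) of Lemma \ref{L21} is possible, and $f_k-f_{k+1}\ge c\varepsilon\|s_k\|$.

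Suppose that $\|g_i\|\ge2\varepsilon$ for some large $i$. By (1) there is a first $j>i$ with $\|g_j\|<\varepsilon$. Then
\[
\varepsilon\le\|g_i-g_j\|\le L\sum_{k=i}^{j-1}\|s_k\|\le C(f_i-f_j)/\varepsilon.
\]
Since $\{f_k\}$ converges, this is impossible for large $i$.
\end{proof}

Our main theorem makes no assumption on the generated sequences. Its condition $3\varepsilon_0\le\eta_1$ holds for the values $\varepsilon_0=10^{-5}$ and $\eta_1=10^{-2}$ used in \cite{ZND}.

\begin{theorem}\label{T2}
Suppose that Assumption 3.1 holds, that $f$ is convex, and that $3\varepsilon_0\le\eta_1$. Let $\bar a\in[0,\infty]$ be arbitrary. Then, for all $k\ge2$,
\[
f_k-f_*\le\frac{C}{\log k},\qquad\min_{j\le k}\|g_j\|\le\frac{C}{\log k},\qquad\|g_k\|^2\le\frac{C}{\log k}.
\]
\end{theorem}

\begin{proof}
If a trial step has $\gamma\le\varepsilon_0$, then convexity and Lemma \ref{L22} give $\ared\le p\le\eta_1\pred$. The ratio test therefore rejects it. So the run does not depend on $\bar a$, and we may use Lemmas \ref{L32} and \ref{L33} with $\bar a=0$.

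Next we bound $B_k$, as is usual for the undamped formula. The function $f(x)-g_k^Tx$ is minimized at $x_k$ and has gradient $y_k$ at $x_{k+1}$. Since $\|y_k\|/L\le\bar\Delta$, evaluating it at $x_{k+1}-y_k/L$ gives $E_k\ge\|y_k\|^2/(2L)$. Exchanging the two points gives $Y_k-E_k\ge\|y_k\|^2/(2L)$. Hence $\|y_k\|^2\le LY_k$. By \eqref{Bup} and the convexity of $(u,t)\mapsto u^2/t$ for $t>0$, every vector $v$ satisfies
\begin{equation}\label{Bineq}
v^TB_{k+1}v\le(1-\theta_k)v^TB_kv+\theta_k\left[\min_t(v-ts_k)^TB_k(v-ts_k)+\frac{(y_k^Tv)^2}{Y_k}\right].
\end{equation}
If $Y_k=0$, then $y_k=0$ and the last quotient is omitted. It follows that $\|B_{k+1}\|\le\|B_k\|+L$.

We may thus apply \eqref{window} to the indices $2^i$ and $2^{i+1}$ with $M=C2^i$. If $\varepsilon\ge2^{-i}$ and $i\geq1$, then $\Lambda\le Ci$. So there are constants $i_0\ge1$ and $c_2>0$ such that
\begin{equation}\label{dyadic}
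F_{2^i}-F_{2^{i+1}}\ge c_2\varepsilon^2\qquad\mbox{whenever}\quad i\ge i_0,\quad2^{-i}\le\varepsilon\le\min_{k\le2^{i+1}}\|g_k\|.
\end{equation}

Let $C_1=\max\{R,2R^2/c_2,i_0F_0\}$. We prove by induction that $F_{2^i}\le C_1/i$ for $i\ge i_0$. This is clear for $i=i_0$. Suppose that it holds for $i$ and fails for $i+1$. Convexity gives $\|g_k\|\ge F_k/R$, so \eqref{dyadic} applies with $\varepsilon=C_1/((i+1)R)$. Then
\[
F_{2^i}>\frac{C_1}{i+1}+\frac{2C_1}{(i+1)^2}\ge\frac{C_1}{i},
\]
a contradiction. The first bound follows because $F_k$ decreases.

For the second bound, let $i\ge i_0$ and $\varepsilon=\min_{k\le4^i}\|g_k\|$. Either $\varepsilon<2^{-i}$, or adding \eqref{dyadic} for $i,\dots,2i-1$ gives $ic_2\varepsilon^2\le C_1/i$. In both cases $\varepsilon\le C/i$. The third bound follows from $f_*\le f(x_k-g_k/L)\le f_k-\|g_k\|^2/(2L)$.
\end{proof}

At a nondegenerate minimizer, the boundedness of $B_k$ becomes a conclusion. The proof uses the idea of bounded deterioration \cite{BDM}.

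\begin{theorem}\label{T3}
Under the conditions of Theorem \ref{T2}, suppose that $f$ is twice continuously differentiable near a minimizer $x_*$, that $A=\nabla^2f(x_*)\succ0$, and that $\|\nabla^2f(x)-A\|=O(\|x-x_*\|^\nu)$ for some $\nu>0$. Then $\{B_k\}$ is bounded, and there is $\varrho<1$ such that $F_{k+1}\le\varrho F_k$ for all $k$.
\end{theorem}

\begin{proof}
In this proof the constants may depend on the run. The minimizer is unique, so $x_k\to x_*$ by Theorem \ref{T2}. Local strong convexity and $p_k\ge E_k$ give
\[
\|g_k\|^2\ge cF_k,\qquad\|x_k-x_*\|^2\le CF_k,\qquad p_k\ge c\|s_k\|^2
\]
for large $k$, and hence for all $k$ after a change of constants. By \eqref{abound}, $\|a_{k+1}\|\le C\|g_k\|/p_k$.

Fix $j$, and take $M=M_j$ and $\varepsilon=\min_{k\le j}\|g_k\|\ge c\sqrt{F_j}$ in \eqref{H}. If $k<j$ is long, Lemmas \ref{L22} and \ref{L32}(1) give $\Delta_k\ge p_k/\|g_k\|\ge c\varepsilon/M$. Then \eqref{rad} gives $\Delta_{k+1}\ge c\varepsilon/M$. If $k$ is short, then $\Delta_{k+1}\ge\Delta_k$. Also $\Delta_0\ge c\varepsilon/M$. Hence $\Delta_j\ge c\varepsilon/M$, with $c$ independent of $j$. Case (iii) of Lemma \ref{L21} does not occur for accepted steps, so
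\begin{equation}\label{lin}
F_{j+1}\le(1-c/M_j)F_j.
\end{equation}

For large $k$ we have $y_k=As_k+O(F_k^{\nu/2}\|s_k\|)$, and therefore
\[
\frac{(y_k^Tv)^2}{Y_k}\le\frac{(v^TAs_k)^2}{s_k^TAs_k}+CF_k^{\nu/2}\,v^TAv.
\]
If $B_k\preceq\lambda A$ with $\lambda\ge1$, the minimum in \eqref{Bineq} is at most $\lambda\big(v^TAv-(v^TAs_k)^2/s_k^TAs_k\big)$. So $B_{k+1}\preceq(\lambda+CF_k^{\nu/2})A$, and
\begin{equation}\label{det}
M_k\le C\Big(1+\sum_{j<k}F_j^{\nu/2}\Big).
\end{equation}
Since $F_j\to0$, we get $M_k=o(k)$. Then \eqref{lin} shows that $F_k$ decays faster than every power of $1/k$. Now \eqref{det} shows that $M_k$ is bounded, and \eqref{lin} gives the linear rate.
\end{proof}

\section{A worst-case test problem}

In this section we show that the first two bounds of Theorem \ref{T2} cannot be improved. We use the starting values $a_0=0$ and $B_0=I$ of the experiments in \cite{ZND}.

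\begin{theorem}\label{T4}
Fix any scalar parameters in Step 0, and let $a_0=0$, $B_0=I$. There is an absolute constant $R$ such that, for every sufficiently large $N$, some convex function $f$ of two variables has the following properties. Its gradient is $4$-Lipschitz, its level set at $x_0=0$ has diameter at most $R$, and Algorithm 3.1 produces
\[
\|g_k\|\ge\frac1{\log N},\qquad f_k-f_*\ge\frac1{2\log N}\qquad(0\le k\le N).
\]
Neither safeguard acts in these iterations, so the same holds for ADCTR as stated in \cite{ZND}.
\end{theorem}

As in the BFGS examples of Dai \cite{Dai} and Mascarenhas \cite{Mas}, we design the trajectory first and the function afterwards. We use the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}. It states that finitely many triples $(x_i,g_i,f_i)$ are points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if
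\begin{equation}\label{interp}
f_j-f_i-g_i^T(x_j-x_i)\ge\frac{\|g_j-g_i\|^2}{2L}\qquad\mbox{for all }i,j.
\end{equation}

Suppose that the trust region is inactive and that $a_k$ tends to zero through nonzero multiples of $g_{k-1}$. Then the step of Algorithm 2.1 tends to the unique solution $s$ of
\begin{equation}\label{limit}
e^Ts=-\frac{e^Tg_k}{e^TB_ke},\qquad B_ks+y_{k-1}\in\mathrm{span}\{e\},\qquad\mbox{where }e=-\frac{g_{k-1}}{\|g_{k-1}\|}.
\end{equation}
We call $s$ the \emph{limit step}. Below, $\omega=N^{-2}$ and $\mathbf 1=(1,1)^T$, and superscripts in parentheses denote coordinates. The symbols $O$ and $o$ refer to $N\to\infty$ and are uniform in $k$.

\begin{lemma}\label{L41}
For large $N$ there are $J\in[2N,3N]$ and sequences $g_k,s_k,B_k$, related by \eqref{Bup} with $y_k=g_{k+1}-g_k$, such that:

(1) $B_0=I$, $g_0=(-1,1)^T$ and $g_1=-\mathbf 1$. For $k=0,1$ we have $s_k=-B_k^{-1}g_k$, and for $2\le k<J$ the vector $s_k$ is the limit step.

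(2) For $1\le k<J$ we have $s_k=t_k(1,u_k)^T$ with $0<t_k\le3$ and $|u_k|\le2\omega$. Moreover, $\sum t_k=O(\log N)$.

(3) For $1\le k<J$, either $y_k=0$, or $y_k^Ts_k=\omega^2t_k^2$ and $|y_k^{(2)}|=\omega t_k/10$. In both cases $\|y_k\|\le\omega t_k/9$.
\end{lemma}

\begin{proof}
\emph{Initial steps.} We have $s_0=(1,-1)^T$ and $y_0=(0,-2)^T$. Hence $B_1=\frac12\mathbf 1\mathbf 1^T+\mathrm{diag}(0,2)$ and $s_1=(2,0)^T$. Put $\beta_k=5^{1-k}/2$, and let $K=O(\log N)$ be the first index with $\beta_K\le\omega^2$. Take $y_k=0$ for $1\le k<K$. By induction, \eqref{Bup} and \eqref{limit} give
\[
B_k=\beta_k\mathbf 1\mathbf 1^T+\mathrm{diag}(0,2)\quad(1\le k\le K),\qquad s_k=\Big(\frac{2}{1+2\beta_k},0\Big)^T\quad(2\le k<K).
\]

\emph{Coordinates.} Write a positive definite matrix in the form $v^TBv=S(v^{(1)})^2+m(v^{(2)}-\psi v^{(1)})^2$, so that $m=B_{22}$. If $t=s^{(1)}$ and $w=(Bs)^{(2)}$, then
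\begin{equation}\label{coord}
s^{(2)}=\psi t+w/m,\qquad(Bs)^{(1)}=St-\psi w,\qquad s^TBs=St^2+w^2/m.
\end{equation}
The update \eqref{Bup} replaces $m$ by $m-w^2/s^TBs+(z^{(2)})^2/z^Ts$.

Suppose that $m\ge2$, $S\le\omega^2$ and $|\psi|\le2\omega$. Suppose also that $g_{k-1}$ and $g_k$ are $-\mathbf 1+o(1)$, and that $y=y_{k-1}$ has $y^{(1)}=O(\omega^2/m)$ and $y^{(2)}=O(\omega/m)$. Then $e^TBe=m(\frac12+o(1))$. With $\chi=e^{(2)}/e^{(1)}=1+o(1)$, the equations \eqref{limit} read
\begin{equation}\label{two}
(1+\chi\psi)t+\frac{\chi w}{m}=\frac{4+o(1)}{m},\qquad(1+\chi\psi)w=-y^{(2)}+\chi\big(St+y^{(1)}\big).
\end{equation}
The second equation gives $w=O(\omega/m+\omega^2|t|)$. Substituting in the first, we obtain
\begin{equation}\label{tw}
t=\frac{4+o(1)}{m},\qquad w=-y^{(2)}+O(\omega^2/m).
\end{equation}

\emph{Cycles.} We now perform $N$ cycles of two steps each, so that $J=K+2N$. We claim that after $i$ cycles the last gradient increment is zero and
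\begin{equation}\label{inv}
m\ge2+i/1000,\qquad S\le\omega^2,\qquad|\psi|\le\omega,\qquad\|g+\mathbf 1\|\le i\omega.
\end{equation}
This holds for $i=0$, because $B_K$ has $m=2+\beta_K$, $S=2\beta_K/m$ and $\psi=-\beta_K/m$. Assume it for some $i<N$. Let $\sigma=1$ if $\psi\ge0$, and $\sigma=-1$ otherwise.

In the first step of the cycle, \eqref{two} and \eqref{tw} give $w=O(St)$ and $t=(4+o(1))/m$. By \eqref{coord}, the step is $s=t(1,u)^T$ with $u=\psi+O(\omega^2/m)$. Also $s^TBs\le2\omega^2t^2$ and $w^2/s^TBs=O(\omega^2)$. Choose the new gradient increment as
\[
y^{(2)}=\sigma\omega t/10,\qquad y^{(1)}=\omega^2t-uy^{(2)}=O(\omega^2t).
\]
Then (3) holds, and the update is undamped. Apply \eqref{coord} to the new matrix $B'$, which satisfies $B's=y$. Its parameters are
\[
m'=m+\frac1{100}+O(\omega^2),\qquad\psi'=u-\frac{\sigma\omega}{10m'},\qquad S'=\omega^2\Big(1-\frac1{100m'}\Big).
\]
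In particular, $m<m'\le1.006m$, $|\psi'|\le2\omega$ and $0.995\omega^2\le S'\le\omega^2$.

For the second step $s'=t'(1,u')^T$, formula \eqref{tw} gives $t'=(4+o(1))/m'$ and $w'=-\sigma\vartheta\omega t'$ with $0<\vartheta\le0.102$. Hence
\[
u'=\psi'-\frac{\sigma\vartheta\omega}{m'},\qquad|u'|\le2\omega,\qquad\frac{w'^2}{s'^TB's'}\le\frac{\vartheta^2\omega^2}{S'}\le0.011.
\]
Choose the gradient increment zero, so that $z=0.2B's'$. The next parameters satisfy
\[
m''\ge m'-0.0088\ge m+0.001,\qquad S''\le0.2\big(S'+\vartheta^2\omega^2/m'\big)\le\omega^2,
\]
\[
\psi''=u'+\frac{\sigma\vartheta\omega}{5m''}=\psi-\sigma\omega\Big(\frac1{10m'}+\frac{\vartheta}{m'}-\frac{\vartheta}{5m''}\Big)+O(\omega^2/m).
\]
The bracket lies between $1/(10m')$ and $1/4$. So $\psi-\psi''$ has sign $\sigma$ and modulus at most $\omega$, which gives $|\psi''|\le\omega$. The gradient has changed by at most $\omega$ during the cycle. This proves \eqref{inv} for $i+1$.

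Finally, $\sum t_k\le2K+\sum_{i<N}10/(2+i/1000)=O(\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Put $\lambda=\log N$. We first run Algorithm 3.1 with both radii of Step 0 multiplied by $\lambda$, and rescale at the end.

(1) \emph{Data.} Fix a large $N$, and let $\delta>0$ be small. Supply the algorithm with $g_0,g_1$ from Lemma \ref{L41} and with $f_0=0$, $f_1=-1$. For $1\le k<J$, use the gradient increments of the lemma, but replace each zero increment by $(\delta,0)^T$. Define $f_{k+1}$ by $E_k=(1-\delta)Y_k/2$.

At the first step $r_0=1$, $E_0=1$ and $Y_0=2$, so $a_1=0$. Thus $s_0$ and $s_1$ are the Newton steps of the lemma. We show by induction that every first trial step is accepted for small $\delta$, and that $s_k$ and $B_k$ tend to those of the lemma as $\delta\to0$.

Suppose that $k\ge1$ and that $B_k$ and the first trial step $s_k$ converge in this way. Then $Y_k>0$, and $p_k$ tends to the positive limit $(1+o(1))t_k$. By Lemma \ref{L22}, $r_k\ge\gamma_k(1-E_k/p_k)$. As $a_k\to0$, this bound tends to $1-O(\omega^2)$, so the step is accepted. The update \eqref{Bup} is continuous in its data, so $B_{k+1}$ converges. Since
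\[
d_k=E_k^2+\delta p_kY_k>E_k^2,
\]
the vector $a_{k+1}$ is a nonzero multiple of $g_k$ that tends to zero. It is not reset, because $g_k$ and $g_{k+1}$ are both $-\mathbf 1+o(1)$. The limit step has norm less than $4$, so it is interior for large $N$. Hence the next trial step tends to it, which completes the induction.

We add one more data point, with $s_J=(\lambda,0)^T$, $y_J=(\delta,0)^T$ and $E_J=(1-\delta)Y_J/2$. For small $\delta$,
\begin{equation}\label{gap}
\|g_k\|\ge1,\qquad f_k-f_{J+1}\ge\lambda/2\qquad(0\le k\le J).
\end{equation}

(2) \emph{Interpolation.} Let $1\le k,l\le J$ and $t_l=s_l^{(1)}$. If $y_k=(\delta,0)^T$, then $y_k^Ts_l=\|y_k\|t_l$. For the other increments we have, in the limit $\delta=0$,
\[
y_k^Ts_l=t_l\big(\omega^2t_k+y_k^{(2)}(u_l-u_k)\big)\ge0.6\,\omega^2t_kt_l>\omega\|y_k\|t_l.
\]
Also $\|y_l\|<\omega t_l$ for small $\delta$. We can therefore fix a small $\delta\le1/2$ such that
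\begin{equation}\label{pair}
y_k^Ts_l\ge\|y_k\|\|y_l\|\qquad(1\le k,l\le J).
\end{equation}
For $0\le i<j\le J+1$, telescoping gives
\begin{align*}
f_j-f_i-g_i^T(x_j-x_i)&=\sum_{i\le l<j}E_l+\sum_{i\le k<l<j}y_k^Ts_l,\\
f_i-f_j-g_j^T(x_i-x_j)&=\sum_{i\le l<j}(Y_l-E_l)+\sum_{i\le l<k<j}y_k^Ts_l.
\end{align*}
If $i\ge1$, then by \eqref{pair} both expressions are at least $\frac14\big(\sum_{i\le l<j}\|y_l\|\big)^2\ge\frac14\|g_j-g_i\|^2$.

If $i=0$, we use $E_0=Y_0-E_0=1$. By Lemma \ref{L41}, $\sum_{l\ge1}\big(|y_0^Ts_l|+|y_l^Ts_0|\big)=o(1)$ for small enough $\delta$. All other terms are nonnegative. So both expressions are at least $1-o(1)$, while $\|g_j-g_0\|^2=4+o(1)$.

Thus \eqref{interp} holds with $L=3$. Let $\tilde f$ be an interpolating convex function.

(3) \emph{Level set and scaling.} All the points lie in a ball $\|x\|\le T$ with $1\le T=O(\lambda)$. The function
\[
\hat f(x)=\tilde f(x)+\tfrac12\max\{\|x\|-T,0\}^2
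\]
is convex, has a $4$-Lipschitz gradient, and interpolates the same data. Since $\tilde f(x)\ge g_0^Tx\ge-\sqrt2\|x\|$, the set $\{\hat f\le0\}$ has diameter $O(\lambda)$.

Let $f(x)=\lambda^{-2}\hat f(\lambda x)$. The run on $f$ with the original radii is obtained from the run above by replacing $x_k,g_k,f_k,a_k,B_k$ with $x_k/\lambda,\ g_k/\lambda,\ f_k/\lambda^2,\ \lambda a_k,\ B_k$. The theorem now follows from \eqref{gap}.
\end{proof}

\section{Conclusions}

With a tolerance in its orthogonality test and $3\varepsilon_0\le\eta_1$, the alternating direction conic trust region method converges on every smooth convex problem with a bounded level set. No bound on the horizon vectors or the quasi-Newton matrices is needed. By Theorems \ref{T2} and \ref{T4}, the worst-case number of iterations for reaching $f_k-f_*\le\varepsilon$, or $\|g_k\|\le\varepsilon$, is $\exp(\Theta(1/\varepsilon))$. This is exponentially worse than the bound for line search BFGS in \cite{DJYZ}, although the rate is linear at a nondegenerate minimizer.

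Two questions remain. We have not decided whether convergence on convex functions survives with the exact test $a_k^Tg_k=0$. For nonconvex functions, our result still needs the growth condition \eqref{PT} and the safeguard in Step 3, and it would be useful to know how far these can be relaxed.

\end{document}
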